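# One-Round Gradient Descent via Folded Moments and Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the storage and communication needed to compute the exact least-squares gradient in one round from any $K$ non-straggling workers. Moment encoding has optimal download, but for $m$ samples in dimension $k\gg m$ it stores $k/m$ times the size of the data. Encoding the data linearly makes the product of the storage and download overheads $\Omega(K)$. We give a scheme that stores a small *folded* part of the second moment alongside linearly coded data. For every $\delta>0$, both of its overheads are $O(K^{1-2/\omega+\delta}\log(2k/m))$, where $\omega$ is the matrix multiplication exponent, provided that $m$ is polynomially large in $K$ and $k/m$. Currently $1-2/\omega\le 1/9$. We also prove a converse for arbitrary smooth encoders, workers and decoders. Any scheme that stores much less than the second moment, and downloads much less than the data, contains a distributed matrix multiplication algorithm with the same overheads up to constants. For large matrices, this characterizes the storage–download tradeoff up to a factor $O(\log(2k/m))$.

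## 1 Introduction

In distributed gradient descent, a master broadcasts its current estimate and waits for the workers to reply. Every such round can be delayed by slow workers, called *stragglers*. Coded computation adds redundancy to what the workers store, so that any sufficiently large set of replies determines the gradient.

For the square loss with data matrix $X\in\mathbb R^{m\times k}$, each step requires $X^TX\theta$. Lee et al. [5] obtain it in two rounds, one for $X\theta$ and one for the multiplication by $X^T$. Their storage and download are both within a constant factor of the minimum. Maity, Rawat and Mazumdar [8] save a round by encoding the second moment $M=X^TX$. This costs no extra storage when $m\ge k$. In high-dimensional problems, such as the underdetermined sparse recovery considered in [8], $M$ is larger than $X$ by the factor $\Lambda=k/m$. Gradient coding [11, 14] and polynomially coded regression [6, 15] use one round without forming $M$, but they pay a factor proportional to the number of workers in storage or in download. We ask what saving the round really costs.

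**Our contributions.** Suppose that the master waits for $K$ workers. Let $\rho$ be their total storage divided by $mk$, and let $\gamma$ be their total download divided by $k$. Moment encoding has $(\rho,\gamma)=(\Lambda,1)$. Linear encoding with linear decoding requires $\rho\gamma\ge K/5$ (Proposition 3).

Our first contribution is a scheme that improves on both approaches by a power of $K$. It converts any distributed bilinear algorithm for *matrix–matrix* multiplication into a one-round gradient scheme (Theorem 1). With the current bounds for rectangular matrix multiplication, it achieves

$$\rho=O\big(K^{x^2+\delta}\log 2\Lambda\big),\qquad \gamma=O\big(K^{(1-2x)^2+\delta}\log 2\Lambda\big)\tag{1}$$

for any fixed $x\in(0,1/2]$ and $\delta>0$, once $m$ is polynomially large in $K\Lambda$.

For example, take $\Lambda=K$. The earlier one-round schemes have $\max\{\rho,\gamma\}=\Omega(\sqrt K)$, whereas (1) gives $O(K^{1/9+\delta})$. At download overhead $K^\delta$, the storage overhead falls from $K^{1-\delta}$ to $K^{1/4+\delta}$. If $\omega=2$, both overheads are $O(K^\delta)$. A second construction gives a smaller polynomial gain when $m$ is an arbitrarily small power of $k$ (Theorem 2).

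Our second contribution shows that the appearance of matrix multiplication is unavoidable (Theorem 3). Every smooth scheme, however nonlinear, does one of three things: it stores a constant fraction of $k^2$ numbers, it downloads a constant fraction of $mk$ numbers, or it yields a distributed bilinear algorithm for matrix multiplication with overheads $O(\rho)$ and $O(\gamma)$.

These results concern storage and communication in exact arithmetic. We do not claim savings in the workers' arithmetic, or numerical stability.

**Comparison with other relevant works.** Li et al. [6] determine the tradeoff between storage and recovery threshold within a factor of two for linear encodings. In their scheme each worker returns $k$ numbers. Ye and Abbe [14] treat the download for uncoded data. Neither model contains moment encoding.

Yu, Maddah-Ali and Avestimehr [16] relate coded matrix–matrix multiplication to bilinear complexity, and the exponent $1-2/\omega$ is familiar from the congested clique [4]. In both settings a whole matrix is communicated. Running those algorithms on $X^TX$ and then multiplying by $\theta$ gives a linear scheme, which is subject to $\rho\gamma\ge K/5$.

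We store sums of entries whose unwanted terms can be cancelled using side information. This idea comes from coded caching [7]. The two patterns of sums that we use are adapted from the two constructions of nearly complete Ruzsa–Szemerédi graphs by Alon, Moitra and Sudakov [2]. Such graphs were applied to caching in [10]. Wan et al. [13] study caching for users who request entire matrix products. What is new here is that the cancelling terms are computed from $X$, and can be arranged so that a matrix multiplication algorithm passes through the product with $\theta$. Our converse differentiates a protocol, as Abelson [1] did for two parties with a fixed division of the input. In our setting, the scheme chooses its own overlapping and nonlinear division.

**Organization.** Section 2 gives the model and the limits of the earlier approaches. Section 3 presents the schemes. Section 4 proves the converse and the characterization. Table 1 collects the notation.

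*Table 1: List of notation*

| Symbol | Meaning |
|---|---|
| $m,\ k,\ \Lambda=k/m$ | Number of samples, dimension, aspect ratio |
| $w,\ K$ | Number of workers, number of replies awaited |
| $S,\ c$ | Real numbers stored and returned by one worker |
| $\rho,\ \gamma$ | Storage and download overheads |
| $\sigma,\ \lambda$ | Input and output loads of a splitting |
| $\mu(K)$ | Least overhead of a $K$-piece splitting |

## 2 System model and background

We are given $X\in\mathbb R^{m\times k}$ with $m\le k$, and labels $\mathbf y\in\mathbb R^m$. The loss $\frac12\|\mathbf y-X\theta\|_2^2$ has gradient $M\theta-X^T\mathbf y$, where $M=X^TX$. As in [8], the master keeps the vector $X^T\mathbf y$, broadcasts $\theta$, and performs the update and any projection. The workers must supply $M\theta$.

A **$(w,K)$ scheme** with storage $S$ and download $c$ consists of encoders $\phi_j:\mathbb R^{m\times k}\to\mathbb R^S$ and worker maps $\psi_j:\mathbb R^S\times\mathbb R^k\to\mathbb R^c$ for $j\in[w]$, together with a decoder $F_{\mathcal K}$ for every $K$-subset $\mathcal K\subseteq[w]$. They must satisfy

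$$F_{\mathcal K}\Big(\big(\psi_j(\phi_j(X),\theta)\big)_{j\in\mathcal K},\ \theta\Big)=X^TX\theta\qquad\text{for all }X,\theta .$$

Thus any $w-K$ stragglers are tolerated. The overheads are

$$\rho=\frac{KS}{mk},\qquad \gamma=\frac{Kc}{k}.$$

We require all maps to be three times continuously differentiable. Some regularity is necessary, since otherwise one real number could encode all of $X$. A decoder is *linear* if it maps the replies $y_j$ to $\sum_j D_jy_j$, with matrices $D_j$ that depend only on $\mathcal K$.

**Remark 1.** Allowing the encoders to use $\mathbf y$, and the decoders to use $X^T\mathbf y$, does not affect our lower bounds, because we may take $\mathbf y=0$.

**Preliminary: Splittings of the matrix product.** Write $\langle n_1,n_2,n_3\rangle$ for the product of $A\in\mathbb R^{n_1\times n_2}$ and $B\in\mathbb R^{n_2\times n_3}$. An **$R$-piece splitting** with loads $(\sigma,\lambda)$ is an identity

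$$AB=\sum_{i=1}^R D_i\,T_i(E_iA,\ E_i'B).\tag{2}$$

Here $E_i,E_i',D_i$ are linear maps and $T_i$ is bilinear. The maps $E_i$, $E_i'$ and $T_i$ have at most $\sigma n_1n_2$, $\sigma n_2n_3$ and $\lambda n_1n_3$ output coordinates, respectively. In words, each of $R$ processors receives a coded $\sigma$ fraction of the inputs and produces a coded $\lambda$ fraction of the output.

Identity (2) is an equality between the coefficients of bilinear forms, so it remains true when the entries of $A$ and $B$ are replaced by blocks. Merging pieces in groups of three multiplies the loads by at most three. We may also add zero pieces. Define

$$\mu(K)=\inf\ K\max\{\sigma,\lambda\},$$

where the infimum is over $K$-piece splittings of all formats. Since products span all matrices, $\mu(K)\ge1$.

A bilinear algorithm for $\langle n,n_2,n\rangle$ with $R$ multiplications is an $R$-piece splitting with $\sigma=1/(nn_2)$ and $\lambda=1/n^2$. Let $\omega(\beta)$ be the infimum of those $\tau$ for which $\langle n,\lceil n^\beta\rceil,n\rangle$ has real bilinear algorithms with $O(n^\tau)$ multiplications, and let $\omega=\omega(1)$. Then $\mu(K)\le K^{1-2/\omega+o(1)}$.

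We use the following result only to obtain numerical exponents. The square case is due to [9], and the rectangular bound to [3, 12].

**Proposition 1.** *For $\beta\ge1/2$, we have $\omega(\beta)\le1+\beta+\frac1{4\beta}$. In particular, $\omega\le9/4$.*

**Preliminary: From tasks to straggler tolerance.** The next lemma is the interpolation argument of [15, 16], with the workers' functions interpolated along with their data.

**Lemma 1.** *Consider $R$ tasks. Task $i$ holds $u_i\in\mathbb R^S$, a polynomial function of $X$, and returns $f_i(u_i,\theta)\in\mathbb R^c$. Suppose that each $f_i$ is a polynomial map of degree at most two in $u_i$, and that $M\theta$ is a fixed linear function of the results. Then for all $w\ge K\ge3R-2$ there is a $(w,K)$ scheme with storage $S$, download $c$ and linear decoders.*

*Proof.* Let $h_1,\dots,h_R$ be the Lagrange basis polynomials for the nodes $1,\dots,R$. Put

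$$u(x)=\sum_i h_i(x)u_i,\qquad y(x)=\sum_i h_i(x)f_i(u(x),\theta).$$

Worker $j$ stores $u(j)$ and returns $y(j)$. The polynomial $y$ has degree at most $3R-3$, so any $K$ replies determine it linearly. Finally, $y(i)=f_i(u_i,\theta)$ for $i\in[R]$. ∎

### 2.1 The moment encoding method of [8] and the linear encoding approach of [6, 11, 14]

Exact moment encoding cuts the rows of $M$ into $K$ blocks and encodes them with a $(w,K)$ MDS code. Each worker multiplies its coded block by $\theta$. When $K$ divides $k$, this gives $\rho=\Lambda$ and $\gamma=1$. Storing all of $X$ at every worker gives the same download with $\rho=K$. At exactly this download, linear decoding allows nothing substantially better.

**Proposition 2.** *If $K\ge2$, $\gamma=1$ and the decoders are linear, then $\rho\ge\frac12\min\{\Lambda,K\}$.*

*Proof.* The matrix $[D_1\cdots D_K]$ is square and surjective, hence invertible. So worker 1 returns $GM\theta$ for a fixed $G\in\mathbb R^{c\times k}$ of rank $c=k/K$. Taking $\theta$ to be each basis vector shows that $GX^TX$ is a differentiable function of $\phi_1(X)$. Its derivative in $X$ therefore has rank at most $S$.

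Choose $X$ so that $GX^T$ has rank $\min\{c,m\}$. In a direction $U$ with $GU^T=0$, the derivative is $GX^TU$. These matrices form a space of dimension $\min\{c,m\}(k-c)$. Hence $S\ge\min\{c,m\}\,k/2$. ∎

The schemes of [6, 11, 14] store linear functions of $X$. All such schemes obey the following bound, whatever the workers compute.

**Proposition 3.** *If $k\ge2$ and the encoders and decoders are linear, then $\rho\gamma\ge K/5$.*

*Proof.* Let $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Write $X=[A^T\ B]$ with $A\in\mathbb R^{k_1\times m}$ and $B\in\mathbb R^{m\times k_2}$, so that $\phi_j(X)=E_jA+E_j'B$. For $\theta=(0,e_i)$, the first $k_1$ coordinates of $M\theta$ are $ABe_i$. Keep only these rows of the $D_j$, and take the mixed derivative in $A$ and $B$ at zero. For $u\in\mathbb R^{k_1}$, this gives

$$u^TABe_i=\sum_{j=1}^K H_{j,i}(D_j^Tu,\ E_jA,\ E_j'B)$$

with trilinear forms $H_{j,i}$.

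Let $u,A,B$ range over the standard bases. View both sides as matrices with rows indexed by $(u,B)$ and columns by $(A,i)$. The left side is a permutation matrix of order $k_1mk_2$. Each column of the $j$-th summand is a bilinear form in $(D_j^Tu,E_j'B)\in\mathbb R^c\times\mathbb R^S$, so that summand has rank at most $cS$. Therefore $KcS\ge k_1k_2m\ge k^2m/5$. ∎

## 3 Encoding a folded second moment: Exact gradient in one round

We begin with the simplest case. Label the rows of $M$ by $(\alpha,z_0,z)$ and the columns by $(v_0,v)$, where $\alpha,z,v\in[n]$. Let $M'$ be obtained from $M$ by exchanging the digits $z$ and $v$, and write

$$M\theta=(M+M')\theta-M'\theta .$$

The matrix $M+M'$ is invariant under the exchange, so moment encoding stores it in about half the space. The rows of $M'$ with given $(\alpha,z)$ contain only entries of $M$ with row label $\alpha$ and column digit $z$. A worker holding $2k/n$ columns of $X$ can therefore compute those $k/n^2$ coordinates of $M'\theta$.

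So one extra vector of download, together with a small amount of stored data, halves the stored moment. Using many digits makes the saving exponential in the extra download.

### 3.1 Gradient computation from matrix multiplication

Following [2, Section 2.2], we exchange digits according to the words of a binary linear code. We identify a binary word with its support.

**Lemma 2.** *Let $\ell,t\ge1$ and $d=5\ell t$. There are a binary linear code $\mathcal C$ of length $d$ and a family $\mathcal J$ of at most $t\,16^\ell$ subsets of $[d]$, each of size $\ell$, such that:*

1. *every nonzero codeword contains a member of $\mathcal J$;*
2. *$\frac1{|\mathcal C|}\sum_{I\in\mathcal C}q^{-|I|}\le2^{-\ell t}$ for every $q\ge2$.*

*Proof.* A Hamming ball of radius $\ell$ in $\{0,1\}^{5\ell}$ has at most $(5e)^\ell<16^\ell$ points. Hence, for any linear code of dimension at most $\ell$, some word is at distance greater than $\ell$ from the code. Adjoining such words one at a time gives a linear code $\mathcal C_0$ of dimension $\ell+1$ and distance at least $\ell+1$. The average of $q^{-|I|}$ over $\mathcal C_0$ is at most $2^{-\ell-1}+q^{-\ell-1}\le2^{-\ell}$.

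Let $\mathcal C$ be the direct sum of $t$ copies of $\mathcal C_0$. Let $\mathcal J$ consist of all $\ell$-subsets that lie within one copy. Both claims follow. ∎

Fix an $R$-piece splitting (2) of $\langle n_1,n_2,n\rangle$, where $n=q^\ell$ and $q\ge2$. For now, assume that $n_2$ divides $m$ and that $Rn_1q^d$ divides $k$. Label the rows and the columns of $M$, respectively, by

$$(\alpha,z_0,z)\in[n_1]\times\Big[\frac{k}{n_1q^d}\Big]\times[q]^d,\qquad (v_0,v)\in\Big[\frac k{q^d}\Big]\times[q]^d .$$

For $I\subseteq[d]$, let $(z^I,v^I)$ be the pair obtained from $(z,v)$ by exchanging $z_i$ and $v_i$ for all $i\in I$. Define

$$M^I\big((\alpha,z_0,z),(v_0,v)\big)=M\big((\alpha,z_0,z^I),(v_0,v^I)\big).$$

These exchanges give an action of the group $\mathcal C$ on the positions of $M$. The **folded moment**

$$\Psi=\sum_{I\in\mathcal C}M^I$$

is constant on each orbit. Assign every nonzero codeword to one member of $\mathcal J$ that it contains. Let $\mathcal C_J$ be the set of codewords assigned to $J$, and put $\Phi_J=\sum_{I\in\mathcal C_J}M^I$. Then

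$$M\theta=\Psi\theta-\sum_{J\in\mathcal J}\Phi_J\theta .\tag{3}$$

Cut the samples into $n_2$ equal groups. Let $A$ be $X^T$, viewed as an $n_1\times n_2$ block matrix according to $\alpha$ and the sample group. For $J\in\mathcal J$, let $B_J$ be $X$, viewed as an $n_2\times n$ block matrix according to the sample group and $v_J\in[q]^\ell$. The block $(AB_J)_{\alpha,\kappa}$ is then the submatrix of $M$ with first row label $\alpha$ and with $v_J=\kappa$. Its rows are indexed by $(z_0,z)$ and its columns by $(v_0,v_{J^c})$.

The next lemma is the main step. Its point is that a single map $\Gamma_J$ works for all blocks.

**Lemma 3.** *For each $J\in\mathcal J$ there is a bilinear map $\Gamma_J:\mathbb R^{(k/n_1)\times(k/n)}\times\mathbb R^k\to\mathbb R^{k/(n_1n)}$ with the following property. For all $\alpha$ and $\kappa$, the coordinates of $\Phi_J\theta$ with first label $\alpha$ and $z_J=\kappa$ form the vector $\Gamma_J\big((AB_J)_{\alpha,\kappa},\theta\big)$.*

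*Proof.* Every $I\in\mathcal C_J$ contains $J$. Hence $(v^I)_J=z_J$, while $z^I$ and $(v^I)_{J^c}$ do not depend on $z_J$. We may therefore define

$$\Gamma_J(P,\theta)(z_0,z_{J^c})=\sum_{I\in\mathcal C_J}\ \sum_{v_0,v}P\big((z_0,z^I),(v_0,(v^I)_{J^c})\big)\,\theta(v_0,v).$$

For $P=(AB_J)_{\alpha,z_J}$, the displayed entry of $P$ equals $M^I((\alpha,z_0,z),(v_0,v))$. The sum is then $(\Phi_J\theta)(\alpha,z_0,z)$. ∎

**Scheme 1 (Folded moment encoding).** Cut the range of $z_0$ into $R$ equal parts, and let $\Psi_i$ consist of the rows of $\Psi$ in the $i$-th part.

- **Storage.** Task $i\in[R]$ holds one entry from each orbit in $\Psi_i$. It also holds $E_iA$, and $E_i'B_J$ for every $J\in\mathcal J$.
- **Local computation.** Given $\theta$, the task returns $\Psi_i\theta$. For every $J$ and every block $P$ of $T_i(E_iA,E_i'B_J)$, it also returns $\Gamma_J(P,\theta)$.
- **Straggler tolerance.** The tasks are encoded across the $w$ workers by Lemma 1.
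- **Computation of the gradient.** By (2), each block $(AB_J)_{\alpha,\kappa}$ is a fixed linear combination of the blocks $P$. The master takes the same combination of the vectors $\Gamma_J(P,\theta)$. By Lemma 3, this gives $\Phi_J\theta$. The master then applies (3).

**Theorem 1.** *Suppose that $\langle n_1,n_2,n\rangle$ has a $K$-piece splitting with loads $(\sigma,\lambda)$, where $n=q^\ell$, $q\ge2$ and $\ell\ge1$. Let $t\ge1$ be an integer with $2^{\ell t}\ge\Lambda$, and put $L=t\,16^\ell$. If $m\ge n_2$ and $k\ge Kn_1n^{5t}$, then for every $w\ge K$ there is a $(w,K)$ scheme with linear decoders and*

$$\rho\le24LK\sigma+12,\qquad\gamma\le6LK\lambda+6 .$$

*Proof.* Merge the pieces into $R=\lceil K/3\rceil$ pieces with loads $(3\sigma,3\lambda)$. Then $3R-2\le K$. Since $q^d=n^{5t}$, we can pad $X$ and $\theta$ with zeros to dimensions $m'\le2m$ and $k'\le2k$ that meet the divisibility assumptions. Apply Scheme 1. Each result has degree at most two in the stored numbers, so Lemma 1 applies.

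The exchange $I$ fixes a fraction $q^{-|I|}$ of the positions in $\Psi_i$. By Burnside's lemma and Lemma 2, $\Psi_i$ has at most $2^{-\ell t}k'^2/R$ orbits. Using $2^{-\ell t}k^2\le mk$, we obtain

$$S\le(L+1)\,3\sigma m'k'+\frac{2^{-\ell t}k'^2}{R}\le24L\sigma mk+\frac{12mk}{K}.$$

For each $J$, a task returns at most $3\lambda n_1n$ vectors of length $k'/(n_1n)$. Hence

$$c\le3L\lambda k'+\frac{k'}R\le6L\lambda k+\frac{6k}K .\qquad∎$$

**Corollary 1.** *For all $\beta,\delta>0$ there is a constant $C$ such that, whenever $w\ge K\ge2$ and $m\ge(K\Lambda)^C$, some $(w,K)$ scheme has*

$$\rho\le C\,K^{1-\frac{1+\beta}{\omega(\beta)}+\delta}\log 2\Lambda,\qquad\gamma\le C\,K^{1-\frac2{\omega(\beta)}+\delta}\log 2\Lambda .$$

*In particular, (1) holds.*

*Proof.* Choose $\tau>\omega(\beta)$ so close to $\omega(\beta)$ that replacing $\omega(\beta)$ by $\tau$ increases each exponent by at most $\delta/2$. Choose $C_0\ge1$ so that $C_0n^\tau$ multiplications suffice for $\langle n,\lceil n^\beta\rceil,n\rangle$ for all $n$. Fix an integer $q\ge16^{2/\delta}$.

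Let $\ell$ be the largest integer with $C_0q^{\ell\tau}\le K$. If $\ell<1$, then $K$ is bounded, and every worker can store $X$ and return $M\theta$. Otherwise, $n=q^\ell=\Theta(K^{1/\tau})$ and $n\le K$. We obtain a $K$-piece splitting with $\sigma\le n^{-1-\beta}$ and $\lambda=n^{-2}$.

Take $t=\lceil\log_2(2\Lambda)/\ell\rceil$. Since $16^\ell\le n^{\delta/2}$, we have $L=O(K^{\delta/2}\log2\Lambda)$. Moreover, $n^{5t}\le n^5(2\Lambda)^{5\log_2q}$, so the size conditions of Theorem 1 hold when $C$ is large. That theorem gives the stated bounds.

For (1), put $\beta=(1-x)/(2x)$. Proposition 1 gives $\omega(\beta)\le1/(2x(1-x))$. The two exponents are therefore at most $x^2+\delta$ and $(1-2x)^2+\delta$. ∎

**Remark 2.** Fast matrix multiplication is not needed to beat Proposition 3. For $K\ge4$, use the schoolbook algorithm for $\langle n,1,n\rangle$ with $n=\lfloor\sqrt K\rfloor$ and $\ell=1$. For large matrices, Theorem 1 gives $\rho=O(\sqrt K\log2\Lambda)$ and $\gamma=O(\log2\Lambda)$.

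### 3.2 Gradient computation for very wide data

Corollary 1 requires $\Lambda$ to be at most a small power of $k$. A different folding, adapted from the geometric construction of [2, Section 2.1], covers every polynomial aspect ratio.

**Theorem 2.** *For every $\zeta\in(0,1]$ there are $\varepsilon,C>0$ with the following property. If $k^\zeta\le m\le k$, $2\le K\le k^\varepsilon$ and $w\ge K$, then some $(w,K)$ scheme has*

$$\rho\le C\,K^{1-\varepsilon}\,\frac{\log k}{\log K},\qquad\gamma\le C\,\frac{\log k}{\log K}.$$

In particular, when $K$ is a small fixed power of $k$, we get $\gamma=O(1)$ and $\rho=O(K^{1-\varepsilon})$. Proposition 2 shows that linear decoding cannot do this at $\gamma=1$ when $\Lambda\ge K$.

*Proof.* Fix an odd integer $Q=2q+1\ge32^{4/\zeta}$ and put $\varepsilon=\min\{\zeta/6,\ 1/(4q^4\ln Q)\}$. Implied constants below depend only on $\zeta$.

Let $\ell$ be the largest integer with $Q^{2\ell}\le\lceil K/3\rceil$. As before, we may assume $\ell\ge1$. Put $n=Q^\ell=\Theta(\sqrt K)$, and note that $n^3\le k^{\zeta/4}$. Let $t\ge1$ be the largest integer with $n^{t+2}\le k$, and put $d=\ell t$. Then

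$$Q^d>k/n^3\ge k^{1-\zeta/4},\qquad t=O(\log k/\log K).$$

Pad $k$ to a multiple $k'\le2k$ of $n^{t+2}$. Label rows by $(\alpha,z_0,z)$ and columns by $(v_0,v)$, where now $\alpha\in[n]$ and $z,v\in Z=\{-q,\dots,q\}^d$.

*The folded moment.* An integer vector of squared length less than $4d$ has $\ell_1$ norm at most $2d$. There are at most $2^d\binom{3d}d\le16^d$ such vectors. We can therefore color $Z$ greedily with $16^d$ colors so that distinct points of the same color have squared distance at least $4d$.

Call $(z,v)$ *light* if $|z\cdot v|<d$. Group the light pairs into classes according to $z+v$, $\|z\|^2$ and the color of $z$. For a light pair, define $\Psi((\alpha,z_0,z),(v_0,v))$ as the sum of $M((\alpha,z_0,z'),(v_0,v'))$ over all $(z',v')$ in its class. Set all other entries of $\Psi$ to zero.

There are at most $(2Q)^d(q^2d+1)16^d$ classes. Storing one number per class compresses $\Psi$ to a fraction at most

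$$(q^2d+1)(32/Q)^d\le(q^2d+1)\,k^{-(1-\zeta/4)^2}=O(k^{\zeta-1})$$

of its size. Thus $\Psi$ is described by $O(mk)$ numbers.

*The remaining terms.* Let $(z,v)$ and $(z',v')$ be distinct members of one class. Then $z\ne z'$, $v'=v+z-z'$ and $\|z\|=\|z'\|$. Therefore

$$z\cdot v'=z\cdot v+\tfrac12\|z-z'\|^2>d .$$

So every entry in row $(\alpha,z_0,z)$ of $M-\Psi$ is a signed sum of entries of $M$ whose first row label is $\alpha$ and whose column digits $v'$ satisfy $|z\cdot v'|\ge d$. This also holds at positions that are not light, where the sum has one term.

Cut $[d]$ into intervals $J_1,\dots,J_t$ of length $\ell$. Each of these terms satisfies $|z_{J_i}\cdot v'_{J_i}|\ge\ell$ for some $i$. Assigning it to the first such $i$ gives a decomposition $M-\Psi=\sum_{i=1}^t\Phi_i$.

*The tasks.* We use $n^2$ tasks, indexed by $\alpha\in[n]$ and $\kappa\in\{-q,\dots,q\}^\ell$. Task $(\alpha,\kappa)$ stores the rows of $X^T$ with first label $\alpha$. For every $i$, it also stores the columns of $X$ with $|\kappa\cdot v_{J_i}|\ge\ell$. By Hoeffding's inequality, for each $i$ these columns form a fraction at most

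$$2e^{-\ell/(2q^4)}\le2n^{-2\varepsilon}=O(K^{-\varepsilon})$$

of all columns. For every $i$, the task can compute and return the $k'/n^2$ coordinates of $\Phi_i\theta$ with first label $\alpha$ and $z_{J_i}=\kappa$.

Finally, divide the pairs $(\alpha,z_0)$ equally among the tasks. Each task stores its rows of $\Psi$ in compressed form and returns their product with $\theta$. In total, $S=O(tK^{-\varepsilon}mk)$ and $c=O(tk/K)$. Since $3n^2-2\le K$, Lemma 1 completes the proof. ∎

## 4 Converse: Matrix multiplication from gradient computation

We now extract a splitting from an arbitrary scheme. Assume $6\le m\le k$, and put

$$p=\lfloor k/6\rfloor\ge k/12,\qquad r=\lfloor m/3\rfloor\ge m/6 .$$

We use only the workers $1,\dots,K$ and their decoder. The first lemma confines all the nonlinearity of the scheme to a limited number of linear constraints.

**Lemma 4.** *Every scheme with storage $S$ and download $c$ gives*

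- *subspaces $\mathcal A\subseteq\mathbb R^{3p\times3r}$ and $\mathcal B\subseteq\mathbb R^{3r\times3p}$ of codimension at most $Kc$,*
- *a subspace $\mathcal N\subseteq\mathbb R^{3p\times3p}$ of codimension at most $K(S+c)$, and*
- *linear maps $E_j,E_j'$ into $\mathbb R^S$, bilinear maps $T_j:\mathbb R^S\times\mathbb R^S\to\mathbb R^{c\times3p}$, and matrices $D_j\in\mathbb R^{3p\times c}$,*

*such that for all $A\in\mathcal A$, $B\in\mathcal B$ and $N\in\mathcal N$,*

$$\operatorname{tr}(ABN)=\sum_{j=1}^K\operatorname{tr}\big(D_j\,T_j(E_jA,E_j'B)\,N\big).\tag{4}$$

*Proof.* Let $X$ have top-left corner $[A^T\ B]$ and zeros elsewhere. Let $\theta$ equal $\vartheta\in\mathbb R^{3p}$ on the columns occupied by $B$, and zero elsewhere. The first $3p$ coordinates of $M\theta$ are then $AB\vartheta$. Restricting the maps of the scheme accordingly, we have

$$AB\vartheta=F(Y),\qquad Y=(y_1,\dots,y_K,\vartheta),\qquad y_j=\psi_j(\phi_j(A,B),\vartheta).$$

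Let $\mathcal A$ and $\mathcal B$ be the kernels of the derivatives of $(y_1,\dots,y_K)$ with respect to $A$ and $B$ at $(A,B,\vartheta)=0$. Both have codimension at most $Kc$. Let $E_j$ and $E_j'$ be the derivatives of $\phi_j$ with respect to $A$ and $B$ at zero. Let $D_j$ be the Jacobian of $F$ with respect to $y_j$ at $Y(0)$.

Fix $A\in\mathcal A$, $B\in\mathcal B$ and $\vartheta$. Substitute $(t_1A,t_2B,t_3\vartheta)$, and write $\partial_1,\partial_{12},\dots$ for derivatives at $t_1=t_2=t_3=0$. Since $\partial_1Y=\partial_2Y=0$, only two terms survive in the chain rule:

$$AB\vartheta=\sum_jD_j\,\partial_{123}y_j+F''[\partial_{12}Y,\ \partial_3Y].\tag{5}$$

The encoders do not depend on $\vartheta$, so

$$\partial_{123}y_j=\psi_j'''\big[(E_jA,0),(E_j'B,0),(0,\vartheta)\big]+\psi_j''\big[(\partial_{12}\phi_j,0),(0,\vartheta)\big].\tag{6}$$

Here the derivatives of $F$ and $\psi_j$ are taken at fixed points that do not depend on $A,B,\vartheta$. Write the first term of (6) as $T_j(E_jA,E_j'B)\vartheta$.

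Consider the vector

$$\xi=(\partial_{12}\phi_j,\ \partial_{12}y_j)_{j\in[K]}\in\mathbb R^{K(S+c)},$$

which does not depend on $\vartheta$. The vector $\partial_3Y$ is a fixed linear function of $\vartheta$. Hence the last terms of (5) and (6) are fixed bilinear functions of $(\xi,\vartheta)$. Since $\vartheta$ is arbitrary, we conclude that

$$AB=\sum_jD_j\,T_j(E_jA,E_j'B)+W(\xi)$$

for a fixed linear map $W:\mathbb R^{K(S+c)}\to\mathbb R^{3p\times3p}$. Let $\mathcal N$ be the set of $N$ with $\operatorname{tr}(W(\xi)N)=0$ for all $\xi$. Then (4) follows. ∎

A subspace of small codimension need not contain all matrices supported on a large block. The next lemma shows that it nevertheless projects onto such a block.

**Lemma 5.** *Let $a,b\ge1$, and let $\mathcal U\subseteq\mathbb R^{2a\times2b}$ be a subspace of codimension at most $ab$. For almost all orthogonal matrices $P$ and $Q$, every $a\times b$ matrix is the top-left block of $P^TUQ$ for some $U\in\mathcal U$.*

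*Proof.* Let $\mathcal E=\mathcal U^\perp$. Let $V$ and $V'$ be the spans of the first $a$ columns of $P$ and the first $b$ columns of $Q$. The conclusion fails exactly when $\mathcal E\cap(V\otimes V')\ne0$.

The dimension of this intersection is the nullity of a matrix whose entries are polynomials in bases of $V$ and $V'$. It therefore takes its minimum value $\nu$ on an open set of pairs $(V,V')$ of full measure. Suppose that $\nu>0$, and change coordinates so that the pair of leading coordinate subspaces lies in this set.

For small $G\in\mathbb R^{a\times a}$ and $H\in\mathbb R^{b\times b}$, consider the linear condition

$$\begin{pmatrix}Z&ZH\\GZ&GZH\end{pmatrix}\in\mathcal E$$

on $Z\in\mathbb R^{a\times b}$. Its solution space has constant dimension $\nu$. So there is a continuous solution $Z(G,H)$ with $Z_0=Z(0,0)\ne0$.

Let $\pi$ be the projection onto the bottom-right block. For arbitrary $G,H$ and small $\epsilon\ne0$, the subspace $\pi(\mathcal E)$ contains $G\,Z(\epsilon G,\epsilon H)\,H$. Letting $\epsilon\to0$ shows that it contains $GZ_0H$. These matrices span $\mathbb R^{a\times b}$, because $Z_0\ne0$. Also, the solution at $G=0$, $H=0$ is a nonzero element of $\mathcal E\cap\ker\pi$. Thus $\dim\mathcal E\ge ab+1$, a contradiction. ∎

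**Theorem 3.** *Let $6\le m\le k$. Suppose that a $(w,K)$ scheme has $\rho\le\Lambda/300$ and $\gamma\le m/300$. Then $\langle\lfloor k/6\rfloor,\lfloor m/3\rfloor,\lfloor k/6\rfloor\rangle$ has a $K$-piece splitting with*

$$K\sigma\le72\rho,\qquad K\lambda\le36\gamma .$$

*Proof.* Apply Lemma 4. The hypotheses give

$$Kc\le\frac{mk}{300}\le pr,\qquad K(S+c)\le\frac{k^2}{150}\le p^2 .$$

The sum

$$\operatorname{tr}(ABN)=\sum_{i_1,i_2,i_3}A_{i_1i_2}B_{i_2i_3}N_{i_3i_1}$$

involves three index spaces, of dimensions $3p$, $3r$ and $3p$. Each is shared by two of the three matrices. Choose independent, uniformly random orthonormal bases of these spaces. Cut each basis into three equal groups: one *common* group, and one *private* group for each of the two matrices that share the space. Call a matrix *admissible* if, in these bases, its support uses only common groups and its own private groups.

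Condition on the span of the row groups allowed for $A$, and on the span of the column groups allowed for $A$. The admissible members of $\mathcal A$ then form a fixed subspace of codimension at most $pr$ in a copy of $\mathbb R^{2p\times2r}$. The bases of the two spans are still independent and uniform. By Lemma 5, almost surely there is a linear map $A_0\mapsto\widehat A$ that sends each $A_0\in\mathbb R^{p\times r}$ to an admissible member of $\mathcal A$ whose common block is $A_0$.

The same argument gives linear maps $B_0\mapsto\widehat B\in\mathcal B$ and $N_0\mapsto\widehat N\in\mathcal N$. Fix bases for which all three maps exist.

If an index lies in the private group of one matrix, then the other matrix carrying that index vanishes there. Only common indices contribute to the trace, so by (4),

$$\operatorname{tr}(A_0B_0N_0)=\operatorname{tr}(\widehat A\widehat B\widehat N)=\sum_{j=1}^K\operatorname{tr}\big(D_j\,T_j(E_j\widehat A,E_j'\widehat B)\,\widehat N\big).$$

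Define linear maps $\widetilde D_j:\mathbb R^{c\times3p}\to\mathbb R^{p\times p}$ by requiring $\operatorname{tr}(\widetilde D_j(T)N_0)=\operatorname{tr}(D_jT\widehat N)$ for all $N_0$. Then

$$A_0B_0=\sum_{j=1}^K\widetilde D_j\big(T_j(E_j\widehat A,E_j'\widehat B)\big)\qquad\text{for all }A_0,B_0 .$$

This is a splitting with $\sigma=S/(pr)\le72\rho/K$ and $\lambda=3c/p\le36\gamma/K$. ∎

Theorem 1 with $\ell=1$ and Theorem 3 match in each of $\rho$ and $\gamma$ separately, up to a factor $O(\log2\Lambda)$. We record the consequence for the larger of the two overheads.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Fix $K$ and $\Lambda\ge1$, let $m$ be sufficiently large, and let $k=\Lambda m$. For every $w\ge K$, the least value $g$ of $\max\{\rho,\gamma\}$ over all $(w,K)$ schemes satisfies*

$$\tfrac1{300}\min\{\Lambda,\ \mu(K)\}\ \le\ g\ \le\ C\min\{\Lambda,\ \mu(K)\log2\Lambda\}.$$

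*Proof.* Take $m\ge\max\{6,\Lambda,K\}$. A scheme violating the lower bound would satisfy the hypotheses of Theorem 3. That theorem would give $\mu(K)\le72\max\{\rho,\gamma\}<\mu(K)$, which is impossible.

Moment encoding gives $g\le2\Lambda$. For the other upper bound, fix a $K$-piece splitting with $K\max\{\sigma,\lambda\}\le2\mu(K)$. By passing to blocks, we may assume $n_3\ge2$. For large $m$, apply Theorem 1 with $\ell=1$, $q=n_3$ and $t=\lceil\log_2 2\Lambda\rceil$. ∎

**Remark 3.** We do not determine $\mu(K)$ itself, which lies between $1$ and $K^{1-2/\omega+o(1)}$. For $\Lambda=K$ and large matrices, any lower bound of the form $g\ge K^{\Omega(1)}$ would prove $\omega>2$. Conversely, schemes with $g=O(K^{\tau})$ for some $\tau<1/9$ would give distributed matrix multiplication with polynomially less communication than Proposition 1 provides.

**Conclusion and future directions.** For wide data, computing the least-squares gradient in one round is equivalent, in storage and download, to distributed matrix multiplication, up to a factor logarithmic in the aspect ratio. Reaching this cost with linear decoding requires nonlinear encoding, and a folded second moment of the size of the data suffices. It remains open whether the logarithmic factor is necessary, and whether the exponents in (1) can be reached at every polynomial aspect ratio. For practical use, the main question is whether the workers' arithmetic can be made proportional to their storage.
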